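# Nonmonotone inexact quasi-Newton methods at singularities of corank one: a sharp condition on the tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line searches for nonlinear systems often let the residual norm increase by summable amounts $\eta_k$. We show that the choice of this sequence determines which systems are solved. Consider the bijections of $\mathbb R^n$ whose Jacobian is locally Lipschitz and has rank at least $n-1$. An inexact Newton method with truncated least-squares directions, consistently oriented matrices and a quadratic term in the acceptance test solves all of them, from every initial point, if and only if $\sum\sqrt{\eta_k}=\infty$. The number of iterations then has a bound that does not involve the inverse Jacobian. Without the quadratic term, the same convergence threshold holds for runs whose steps tend to zero. Sufficiency extends to quasi-Newton updates with weak bounded deterioration and boundedly spaced restarts, if the sum is taken over the restarts. The rank hypothesis cannot be removed.

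**Key words:** Nonlinear systems, inexact quasi-Newton methods, nonmonotone line search, singular Jacobian, global convergence.

**AMS classification:** 65H10.

**Short title:** Tolerances and singularities.

## 1 Introduction

Line searches are the simplest means of making Newton's method work far from a solution of

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$. An inexact quasi-Newton method takes an approximation $B_k$ of $J(x_k)$, finds $d_k$ such that

$$\|B_kd_k+F(x_k)\|\le\theta_k\|F(x_k)\|,\qquad 0\le\theta_k\le\theta<1, \tag{2}$$

and moves to $x_k+\alpha_kd_k$. Since $d_k$ may point uphill, Birgin, Krejić and Martínez [1], building on Li and Fukushima [10], add a tolerance $\eta_k>0$ to the sufficient decrease test, with $\sum\eta_k<\infty$.

In [1] the tolerances serve to keep the iteration well defined, and all summable sequences give the same theorems. Convergence is deduced from the boundedness of the directions, or from $\|J(x)^{-1}\|\le M$ for all $x$, which makes $F$ a diffeomorphism. We ask whether the tolerances can do more. *If $F$ is only a smooth bijection, does the choice of $\{\eta_k\}$ decide whether the method solves (1)?*

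Singular Jacobians are a known obstacle. The theory of Eisenstat and Walker [4] identifies a limit point as a solution when $J$ is nonsingular there. Powell [12] and Byrd, Marazzi and Nocedal [3] showed that Newton's method with a monotone line search can converge to singular points that are not even stationary for $\|F\|^2$. Trust regions give stationarity, but a bijection such as $1+x^3$ has a stationary point that is not a solution. Near singularities the complexity estimates deteriorate too: Polyak and Tremba [11] bound the number of damped steps by about $2LM^2\|F(x_0)\|$, where $L$ is a Lipschitz constant of $J$.

The closest positive results concern path following. Branin [2] and Smale [14] continued the Newton trajectories through singular points. Under sign conditions on $\det J$, Hirsch and Smale [8] derived algorithms that follow these curves and succeed from almost every initial point, with no restriction on the rank. We borrow the vector field used in these works.

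In this paper we prove that, for singularities of corank one, the answer to our question is governed by the condition

$$\sum_k\sqrt{\eta_k}=\infty. \tag{3}$$

The reason is that a damped inexact Newton step cannot be shorter than a multiple of $\sqrt{\eta_k}$. Under (3), a sequence that fails must therefore travel an infinite distance, and we show that it has no room to do so. The numbers $\sqrt{\eta_k}$ behave like the steplengths of Robbins and Monro [13], although here the line search produces them by itself. The result holds for every initial point, and it includes an iteration bound independent of $M$. If (3) fails, the method can converge to nonstationary points from an open set. We know of no earlier result that separates summable sequences according to the systems that they allow one to solve.

Section 2 states the algorithm and estimates its steps. Section 3 contains the convergence theorems. Section 4 shows that (3) and two other hypotheses are needed, and Section 5 gives some conclusions.

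## 2 Model algorithm and length of the steps

Throughout, $n\ge2$, $J$ is locally Lipschitz and $\|\cdot\|$ is the Euclidean norm. Let $\theta\in[0,1)$, $\sigma\in(0,1)$, $\gamma\ge0$, $0<\tau_{min}<\tau_{max}<1$, $\eta_k>0$ and $\eta=\sum\eta_k<\infty$. We write

$$F_k=F(x_k),\qquad s_k=x_{k+1}-x_k,\qquad e_k=\|B_k-J(x_k)\|.$$

The restart iterations form an infinite set $K$ that contains $0$ and whose consecutive elements differ by at most $m$. For fixed $c_0,c_1,c_2>0$ we require

$$e_k\le c_0\sqrt{\eta_k}\ \text{ if } k\in K,\qquad e_k\le c_1e_{k-1}+c_2\|s_{k-1}\|\ \text{ if } k\notin K. \tag{4}$$

The first inequality allows $B_k=J(x_k)$, and also a small perturbation when $J(x_k)$ is singular. The second is the weak bounded deterioration property of [1]. The fixed quantities that define the method, including $K$ and $\{\eta_k\}$, will be called its *parameters*.

**Algorithm 1.**

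**Step 1.** (Direction) If $F_k=0$, stop. Otherwise, choose a nonsingular $B_k$ satisfying (4) and a vector $d_k$ satisfying (2).

**Step 2.** (Steplength) Starting with $\alpha=1$, replace $\alpha$ by a number in $[\tau_{min}\alpha,\tau_{max}\alpha]$ as long as the test

$$\|F(x_k+\alpha d_k)\|\le[1-\alpha\sigma(1-\theta)]\|F_k\|-\gamma\|\alpha d_k\|^2+\eta_k \tag{5}$$

fails. Call the accepted value $\alpha_k$ and define $x_{k+1}=x_k+\alpha_kd_k$.

**Remark.** Step 2 terminates because $\eta_k>0$. For $\gamma=0$, (5) is the test of [1]. The quadratic term comes from [10]. A run that stops has solved (1), so asymptotic statements refer to infinite runs.

**Lemma 1.** *The iterates of Algorithm 1 lie in $\Omega=\{x\mid\|F(x)\|\le\|F_0\|+\eta\}$, the sequence $\{\|F_k\|\}$ converges, and*

$$\sigma(1-\theta)\sum\alpha_k\|F_k\|+\gamma\sum\|s_k\|^2\le\|F_0\|+\eta. \tag{6}$$

*If $s_k\to0$, then $e_k\to0$. If $\gamma>0$, then $\sum e_k^2$ is bounded in terms of $\|F_0\|$ and the parameters.*

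*Proof.* By (5), $\|F_k\|+\sum_{j\ge k}\eta_j$ is nonincreasing, which gives the first two claims. Summing (5) gives (6). If $\ell$ is the last restart not later than $k$, then $k-\ell<m$ and (4) yields

$$e_k\le C\Big(\sqrt{\eta_\ell}+\sum_{j=\ell}^{k-1}\|s_j\|\Big),$$

where $C$ depends only on the parameters. The last two claims follow. $\square$

When the iterates are bounded, $R$ will denote a number such that $\|x_k\|\le R$ for all $k$. We let $\mathcal B=\{x\mid\|x\|\le R+1\}$, and $L\ge1$ will be a common bound for $\|F\|$, $\|J\|$ and the Lipschitz constant of $J$ on $\mathcal B$.

**Lemma 2.** *Assume that the iterates are bounded. There are $c_3,c_4>0$, depending only on $L$ and the parameters, such that, whenever $\alpha_k<1$,*

$$\|s_k\|\ge c_3\sqrt{\eta_k}\qquad\text{if } k\in K, \tag{7}$$

$$\frac{\|F_k\|}{\|d_k\|}\le c_4(e_k+\|s_k\|)\qquad\text{if }\|s_k\|\le\tau_{min}. \tag{8}$$

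*Proof.* Let $\alpha$ be the last rejected value and $t=\alpha\|d_k\|$, so that $0<t\le\|s_k\|/\tau_{min}$. If $t\le1$, then (2) gives

$$\|F(x_k+\alpha d_k)\|\le[1-\alpha(1-\theta)]\|F_k\|+e_kt+Lt^2/2.$$

Since (5) fails at $\alpha$, it follows that

$$e_kt+(L/2+\gamma)t^2>\alpha(1-\sigma)(1-\theta)\|F_k\|+\eta_k. \tag{9}$$

Dropping $\eta_k$ and dividing by $t$, we get (8).

Now choose $c>0$ with $c\sqrt\eta\le1$ and $c_0c+(L/2+\gamma)c^2\le1$. If $k\in K$ and $t\le c\sqrt{\eta_k}$, then $t\le1$ and the left side of (9) is at most $\eta_k$, which is impossible. So (7) holds with $c_3=\tau_{min}c$. $\square$

## 3 Convergence in the presence of singularities

In this section the tolerances satisfy

$$\sum_{k\in K}\sqrt{\eta_k}=\infty. \tag{10}$$

This is equivalent to (3) if every iteration is a restart or if $\{\eta_k\}$ is nonincreasing.

When $B_k$ is nearly singular, (2) may admit needlessly long vectors, and we must exclude them. We say that the directions are *truncated* if $\theta>0$, $\theta_k\ge\min\{\theta,\|F_k\|\}$ and each $d_k$ obeys one of the following rules.

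**(a)** $d_k$ is the first iterate that satisfies (2) when conjugate gradients are applied, starting from zero, to $B_k^TB_kd=-B_k^TF_k$. This is what CGLS and LSQR compute.

**(b)** $d_k$ satisfies (2), and its norm is at most $\Gamma$ times the least norm of a solution of (2). Here $\Gamma\ge1$ is a further parameter.

Rules of this kind were used by Hanke [5, 6] to regularize inverse problems.

We denote by $\mu_1(B)\ge\dots\ge\mu_n(B)$ the singular values of $B$, and by $\operatorname{adj}B$ its adjugate. Define

$$V(x)=-\operatorname{adj}(J(x))F(x),\qquad V_k=-\operatorname{adj}(B_k)F_k,$$

and $W=V/\|V\|$ where $V\ne0$. The field $V$ is that of [2]. The next lemma says that a long truncated direction is almost parallel to $V_k$, and that $V_k$ is then not small.

**Lemma 3.** *Assume that $d_k$ is truncated and that*

$$\rho_k:=\frac{\|F_k\|}{\mu_{n-1}(B_k)\|d_k\|}<\frac1{\max\{\Gamma,2\sqrt n\}}.$$

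*Then*

$$\|V_k\|\ge\frac{\theta_k}2\,\mu_{n-1}(B_k)^{n-1}\|F_k\|,\qquad\left\|\frac{d_k}{\|d_k\|}-\operatorname{sgn}(\det B_k)\frac{V_k}{\|V_k\|}\right\|\le\frac{7\rho_k}{\theta_k}. \tag{11}$$

*Proof.* Write $B=B_k$, $g=F_k$ and $d=d_k$. Let $B=\sum\mu_iu_iv_i^T$ be a singular value decomposition, and put $u=u_n$, $v=v_n$. We first prove that

$$|u^Tg|>\theta_k\|g\|/2\qquad\text{and}\qquad(u^Tg)(v^Td)\le0. \tag{12}$$

Consider rule (b). If $|u^Tg|\le\theta_k\|g\|$, the vector $-\sum_{i<n}(u_i^Tg/\mu_i)v_i$ satisfies (2) and has norm at most $\|g\|/\mu_{n-1}$. This contradicts $\rho_k<1/\Gamma$. Hence

$$|\mu_nv^Td+u^Tg|\le\theta_k\|g\|<|u^Tg|,$$

and (12) follows.

Consider rule (a), with inner iterates $d^0=0,\dots,d^\ell=d$, $\ell\le n$, and residuals $r^j=Bd^j+g$. We use three standard properties of conjugate gradients [7].

- $d^j$ minimizes the residual norm on the $j$-th Krylov subspace.
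- $r^j=p_j(BB^T)g$, where $p_j$ is a polynomial with $p_j(0)=1$ and all its zeros in $[\mu_n^2,\mu_1^2]$.
- The increment $h^j=d^{j+1}-d^j$ is a positive combination of $-B^Tr^0,\dots,-B^Tr^j$, and the vectors $Bh^j$ are mutually orthogonal.

By the second property, $0\le p_j(\mu_n^2)\le1$. Thus $|u^Tr^j|\le|u^Tg|$, and the identity $\mu_nv^Td=(p_\ell(\mu_n^2)-1)u^Tg$ gives the second part of (12).

Suppose that the first part fails. For $j<\ell$, $h^j$ is a multiple of $B^T\bar r$, where $\bar r$ is a convex combination of $r^0,\dots,r^j$. By minimality,

$$\|\bar r\|\ge\|r^j\|>\theta_k\|g\|\ge2|u^T\bar r|.$$

Using also $\|B^T\bar r\|^2\le\|\bar r\|\,\|BB^T\bar r\|$, we obtain

$$\frac{\|Bh^j\|}{\|h^j\|}\ge\frac{\|B^T\bar r\|}{\|\bar r\|}\ge\frac{\mu_{n-1}}2.$$

Since $Bd$ is an orthogonal projection of $-g$, we have $\sum\|Bh^j\|^2=\|Bd\|^2\le\|g\|^2$. Therefore $\|d\|\le2\sqrt n\|g\|/\mu_{n-1}$, a contradiction. This proves (12).

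Choose the sign of the pair $(u,v)$ so that $u^Tg<0$, and hence $v^Td\ge0$. As $\|Bd\|\le2\|g\|$, the component of $d/\|d\|$ orthogonal to $v$ has norm at most $2\rho_k$, and $\mu_n/\mu_{n-1}\le2\rho_k$. In particular, $d/\|d\|$ is within $3\rho_k$ of $v$. On the other hand,

$$\operatorname{sgn}(\det B)V_k=\mu_1\cdots\mu_{n-1}\Big[|u^Tg|\,v-\sum_{i<n}\frac{\mu_n}{\mu_i}(u_i^Tg)v_i\Big].$$

The sum is orthogonal to $v$ and has norm at most $2\rho_k\|g\|$. By (12), the bracket has norm at least $\theta_k\|g\|/2$ and makes an angle of at most $4\rho_k/\theta_k$ with $v$. Both inequalities in (11) follow. $\square$

Our first theorem describes the possible false limits. It makes no global assumption on $F$.

**Theorem 1.** *Assume that $\{x_k\}$ is generated by Algorithm 1 with truncated directions, that (10) holds and that $x_k\to x_*$, where $F(x_*)\ne0$. Then $\operatorname{rank}J(x_*)\le n-2$, or $\det B_k$ changes sign infinitely many times.*

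*Proof.* By Lemma 1, $\alpha_k\to0$ and $B_k\to J(x_*)$. By Lemma 2, $\sum\|s_k\|=\infty$ and $\|d_k\|\to\infty$.

Suppose that both alternatives fail. Then $\rho_k\to0$, and $\theta_k$ is bounded away from zero. Lemma 3 shows that $V(x_*)\neq0$ and that $s_k/\|s_k\|$ converges to a unit vector $w=\pm W(x_*)$. So $w^Ts_k\ge\|s_k\|/2$ for large $k$, and $w^Tx_k\to\infty$. This contradicts the convergence of $\{x_k\}$. $\square$

For a global result we must also exclude sequences that circulate forever.

**Lemma 4.** *Assume that $\det J>0$ on a dense set, and let $\nu>0$. There are $\Lambda,\omega>0$, depending only on $n,R,L,\nu$, with the following property. If $x_p,\dots,x_q$ have norm at most $R$ and*

$$\|V(x_k)\|\ge2\nu,\qquad0<\|s_k\|\le\omega,\qquad\left\|\frac{s_k}{\|s_k\|}-W(x_k)\right\|\le\omega \tag{13}$$

*for $p\le k<q$, then $\sum_{k=p}^{q-1}\|s_k\|<\Lambda$.*

*Proof.* The field $V$ has a Lipschitz constant $L_V$ on $\mathcal B$ that depends only on $n$ and $L$. So $W$ has Lipschitz constant $L_W=2L_V/\nu$ on $D=\{x\in\mathcal B\mid\|V(x)\|\ge\nu\}$.

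We first bound the length of a solution $\xi:[0,T]\to D$ of $\xi'=W(\xi)$ such that $\det J(\xi(0))>0$. We have

$$\frac d{dt}F(\xi)=-\frac{\det J(\xi)}{\|V(\xi)\|}F(\xi).$$

Thus the direction of $F(\xi(t))$ is constant and, since $\det J\ge0$, $\|F(\xi(t))\|<\|F(\xi(0))\|$ for $t>0$. If $\xi(t_1)=\xi(t_2)$ with $t_1<t_2$, uniqueness of solutions would give $\xi(0)=\xi(t_2-t_1)$. Hence $\xi$ is injective.

Let $a$ be a point of the curve and let $P$ be the orthogonal projector onto $F(a)^\perp$. Then $PJ(a)W(a)=0$. The product of the $n-1$ largest singular values of $PJ(a)$ is

$$\|\operatorname{adj}(PJ(a))\|=\|\operatorname{adj}(J(a))(I-P)\|=\|V(a)\|/\|F(a)\|\ge\nu/L.$$

Consequently,

$$\|PJ(a)h\|\ge\nu L^{1-n}\|h\|\qquad\text{for all } h\perp W(a). \tag{14}$$

Fix $r>0$ with $3rL_W\le1/2$ and $3r<2\nu L^{-n}$. Suppose that $t_1,t_2\in[2r,T-2r]$, $a=\xi(t_1)$ and $\|\xi(t_2)-a\|\le r$. For $|t-t_2|\le2r$ we have $\|\xi(t)-a\|\le3r$, so the function $W(a)^T(\xi(t)-a)$ has derivative at least $1/2$ there. It therefore vanishes at some $t_3$ with $|t_3-t_2|\le2r$.

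Put $h=\xi(t_3)-a$. Since $PF(a+h)=PF(a)=0$, (14) gives

$$\nu L^{1-n}\|h\|\le L\|h\|^2/2.$$

As $\|h\|\le3r$, this forces $h=0$. By injectivity $t_3=t_1$, and so $|t_1-t_2|\le2r$.

It follows that the points $\xi(3rj)$, $1\le j\le T/(3r)-1$, are more than $r$ apart. Comparing volumes, we get

$$T<\Lambda:=3r\big[2+(1+2(R+1)/r)^n\big]. \tag{15}$$

Now choose $\omega$ so small that

$$\bar\omega:=\omega\,[1+(1+L_W)\Lambda]\exp(L_W\Lambda)<\min\{1,\nu/(2L_V)\}.$$

Suppose that the polygon $x_p,\dots,x_q$ has length at least $\Lambda$, and let $\zeta$ be its parametrization by arc length. By (13), $\|V(\zeta)\|\ge3\nu/2$, and $\|\zeta'-W(\zeta)\|\le(1+L_W)\omega$ away from the vertices.

Take $\xi(0)$ within $\omega$ of $x_p$ with $\det J(\xi(0))>0$. By Gronwall's inequality, $\|\xi(t)-\zeta(t)\|\le\bar\omega$ as long as $t\le\Lambda$ and $\xi$ remains in $D$. This bound keeps $\xi$ away from the boundary of $D$. So $\xi$ stays in $D$ on $[0,\Lambda]$, contrary to (15). $\square$

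**Theorem 2.** *Assume that*

1. *$\|x\|\le R$ for all $x\in\Omega$;*
2. *$\det J>0$ on a dense subset of $\mathbb R^n$;*
3. *$\operatorname{rank}J(x)\ge n-1$ for all $x\in\Omega$ such that $F(x)\ne0$;*
4. *$\{x_k\}$ is generated by Algorithm 1 with truncated directions and $\det B_k>0$;*
5. *the tolerances satisfy (10).*

*If $\gamma>0$, or if $s_k\to0$, then $F(x_k)\to0$.*

*Moreover, let $\gamma>0$ and $\varepsilon>0$, and let $\mu>0$ be a lower bound for $\mu_{n-1}(J)$ on $\{x\in\Omega\mid\|F(x)\|\ge\varepsilon\}$. Then the first index with $\|F_k\|\le\varepsilon$ is bounded in terms of $\varepsilon,\mu,n,R,L$ and the parameters only.*

*Proof.* Fix $\varepsilon>0$. A number $\mu$ as in the statement exists by compactness. Let $N\le\infty$ be the first index with $\|F_N\|\le\varepsilon$. For $k<N$ we have $\theta_k\ge\vartheta:=\min\{\theta,\varepsilon\}$. Put $\nu=\vartheta\varepsilon(\mu/2)^{n-1}/8$, and take $\Lambda$ and $\omega$ from Lemma 4.

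Given $0<\delta\le\min\{\tau_{min},\mu/2,\omega\}$, call $k<N$ *regular* if

$$\alpha_k<1,\qquad\|s_k\|\le\delta,\qquad e_k\le\delta.$$

Below, the constants in $O(\delta)$ depend only on the quantities listed in the theorem.

For regular $k$ we have $\mu_{n-1}(B_k)\ge\mu/2$ and, by (8), $\rho_k=O(\delta)$. If $\delta$ is small, Lemma 3 gives

$$\|V_k\|\ge4\nu,\qquad\left\|\frac{s_k}{\|s_k\|}-\frac{V_k}{\|V_k\|}\right\|=O(\delta).$$

Also, $\|V_k-V(x_k)\|=O(\delta)$, because the adjugate is a polynomial function. We can therefore fix $\delta$, depending only on the listed quantities, so that every regular index satisfies (13).

Let $N_0$ be the number of indices $k<N$ that are not regular. By (6), at most $(L+\eta)/(\sigma(1-\theta)\varepsilon)$ of them have $\alpha_k=1$. The others are finitely many, since $s_k\to0$ and $e_k\to0$ in both cases of the theorem. If $\gamma>0$, their number is at most $\delta^{-2}\sum(\|s_k\|^2+e_k^2)$, so Lemma 1 bounds $N_0$ in terms of the listed quantities.

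The regular indices form at most $N_0+1$ blocks of consecutive integers. By Lemma 4, the steps of each block have total length at most $\Lambda$. Then (7) gives

$$\sum_{k\in K,\ k<N}\sqrt{\eta_k}\le N_0\sqrt\eta+(N_0+1)\Lambda/c_3.$$

By (10), $N$ is finite, and it is bounded as claimed when $\gamma>0$. Since $\varepsilon$ is arbitrary and $\{\|F_k\|\}$ converges, $F_k\to0$. $\square$

**Remark.** The requirement $\det B_k>0$ can always be met. At a restart, take $B_k=J(x_k)$ if this matrix is nonsingular, and a nearby matrix with positive determinant otherwise. Between restarts, skip any update that would make the determinant nonpositive. A skipped update satisfies (4) if $c_1\ge1$ and $c_2\ge L$.

**Remark.** For exact directions $d_k=-B_k^{-1}F_k$, we have $s_k/\|s_k\|=V_k/\|V_k\|$. Lemma 3 is then needed only to bound $\|V_k\|$ from below. So the convergence statement of Theorem 2 also holds for exact directions, provided that $V$ vanishes in $\Omega$ only at solutions.

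**Corollary 1.** *Assume that $F$ is a bijection of $\mathbb R^n$ and that $\operatorname{rank}J\ge n-1$ everywhere. After changing the sign of one equation if necessary, Hypotheses 1–3 hold for every $x_0$, with a suitable $R$.*

*If Hypotheses 4 and 5 also hold, and $\gamma>0$ or $s_k\to0$, then $\{x_k\}$ converges to the solution $x_*$. The convergence is superlinear if $J(x_*)$ is nonsingular and $\theta_k\to0$.*

*Proof.* By invariance of domain, $F$ is a homeomorphism, so $\Omega$ is compact. The local degree of a homeomorphism of $\mathbb R^n$ is constant, and it equals $\operatorname{sgn}\det J$ at nonsingular points. These points are dense, for otherwise the constant rank theorem would contradict injectivity. This proves the first claim. Theorem 2 and the continuity of $F^{-1}$ give $x_k\to x_*$.

If $J(x_*)$ is nonsingular, then $B_k\to J(x_*)$ implies $\|d_k\|=O(\|F_k\|)$. By (8), $\alpha_k=1$ for large $k$. Hence

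$$\|F_{k+1}\|\le\theta_k\|F_k\|+e_k\|d_k\|+L\|d_k\|^2/2=o(\|F_k\|).$$

Since $\|F(x)\|$ and $\|x-x_*\|$ are comparable near $x_*$, the convergence is superlinear. $\square$

For the unmodified test of [1], the assumption on the steps can be replaced by one on $F$.

**Corollary 2.** *Assume that Hypotheses 1–5 hold, that $\gamma=0$ and that every iteration is a restart. Assume also that no two distinct singular points $a,b\in\Omega$ satisfy both $\|F(a)\|=\|F(b)\|$ and $J(a)(b-a)=0$. Then $F(x_k)\to0$.*

*Proof.* Suppose that $\lim\|F_k\|>0$. Then $\alpha_k\to0$ by (6), and $s_k\not\to0$ by Theorem 2. Along a subsequence, $x_k\to a$ and $x_{k+1}\to b\ne a$, with $\|F(a)\|=\|F(b)\|$. Since $e_k\to0$ and $\|B_ks_k\|\le2\alpha_k\|F_k\|$, we get $J(a)(b-a)=0$.

By assumption, $J(b)$ must then be nonsingular. Along the subsequence, $d_{k+1}$ is therefore bounded and $s_{k+1}\to0$. This contradicts (8). $\square$

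Singularities of any corank are harmless if the directions satisfy an angle condition. In that case the estimate is explicit.

**Theorem 3.** *Assume that $\gamma>0$, that the iterates of Algorithm 1 are bounded and that $-F_k^Td_k\ge\kappa\|F_k\|\|d_k\|$ for some $\kappa>0$ and all $k$. Then*

$$\min_{k\le N}\|F_k\|\le C\Big(\sum_{k\in K,\ k\le N}\sqrt{\eta_k}\Big)^{-1},$$

*where $C$ depends only on $\kappa,R,L$ and the parameters.*

*Proof.* Summation by parts gives

$$\kappa\sum_{k=0}^N\|F_k\|\|s_k\|\le F_0^Tx_0-F_{N+1}^Tx_{N+1}+\sum_{k=0}^N(F_{k+1}-F_k)^Tx_{k+1}.$$

Since $\|F_{k+1}-F_k\|\le2\alpha_k\|F_k\|+e_k\|s_k\|+L\|s_k\|^2/2$, Lemma 1 bounds the right side independently of $N$. For $k\in K$, (7) implies

$$\sqrt{\eta_k}\,\|F_k\|\le\sqrt\eta\,\alpha_k\|F_k\|+\|F_k\|\|s_k\|/c_3.$$

Hence $\sum_{k\in K}\sqrt{\eta_k}\|F_k\|\le C$, and the result follows. $\square$

For example, let $F$ be monotone. Take $B_k=J(x_k)+\sqrt{\eta_k}I$ at restarts and keep the matrix fixed in between. Let $d_k=-(B_k+\lambda_kI)^{-1}F_k$, with $\lambda_k>0$ chosen so that

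$$\kappa\|F_k\|\le\lambda_k\|d_k\|\le\theta\|F_k\|.$$

By continuity, this is possible for any $0<\kappa<\theta$. Then (2) holds with $\theta_k=\theta$, and so does the angle condition. Thus, when $\Omega$ is bounded and (10) holds, the line search gives $F_k\to0$ without the projection step used by Solodov and Svaiter [15].

## 4 Necessity of the hypotheses

In this section $B_k=J(x_k)$ for all $k$. We fix a nondecreasing $C^\infty$ function $\chi$ that vanishes on $(-\infty,1]$, is positive on $(1,\infty)$ and equals $1$ on $[2,\infty)$. The next theorem also allows $\eta_k=0$, so it covers the monotone line search.

**Theorem 4.** *Assume that $\sum\sqrt{\eta_k}<\infty$, the other parameters being arbitrary. There are a $C^\infty$ bijection $F$ of $\mathbb R^2$, satisfying the assumptions on $F$ in Corollaries 1 and 2, and a nonempty open set $U$, with the following properties.*

1. *Every run of Algorithm 1 with $x_0\in U$ and $B_k=J(x_k)$ converges to a point that is neither a solution nor a stationary point of $\|F\|^2$.*
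2. *If $\eta_k=O(k^{-p})$ for some $p>2$, then $F$ can be taken to be polynomial.*
3. *There is a family of diffeomorphisms, with common constants $R,L,\mu$, for which the number of iterations needed to reach a fixed accuracy from $U$ is unbounded.*

*Proof.* Write $x=(z,w)$. Choose $\beta\in(0,1]$ with $\theta\sqrt{1+\beta^2}<1$, and let $a=\beta^2/320$. We take $F=\lambda G$, where $\lambda>\eta/a$ and

$$G(z,w)=\big(a+\phi(z),\ a\beta+w+z^2\big).$$

Here $\phi$ is an odd $C^\infty$ bijection of $\mathbb R$ such that

$$\phi'(z)>0\ \text{ for } z\ne0,\qquad\phi'(0)\le1,\qquad|\phi''(z)|\le2|z|\ \text{ for }|z|\le1. \tag{16}$$

Then $F$ is a bijection with $\operatorname{rank}J\ge1$ and $\det J\ge0$. Its singular points lie on the line $z=0$, and at them the kernel is spanned by $(1,0)$. So the assumptions on $F$ in both corollaries hold.

By (16), $\phi'\le2$ on $[-1,1]$. Hence there are $r\in(0,\beta/8]$ and $b>0$, independent of $\phi$, such that

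$$\|G\|\le2a,\qquad G_2\ge a\beta/2,\qquad G_1-\theta\|G\|\ge b \tag{17}$$

on $Q=[0,r]\times[-r,r]$.

We first estimate one step. Let $x_k\in Q$ with $z_k>0$, and put

$$g=G(x_k),\qquad h=G'(x_k)s_k,\qquad t=z_k-z_{k+1}.$$

By (2), $\|h+\alpha_kg\|\le\alpha_k\theta\|g\|$. The first component gives $\phi'(z_k)t\ge\alpha_kb$. Therefore

$$t>0,\qquad\|h\|\le4a\phi'(z_k)t/b,\qquad\|g+h\|\le2a.$$

Next, $G(x_{k+1})=g+h+(\varrho,t^2)$, where $\varrho$ is the first-order Taylor remainder of $\phi$. By (5),

$$\|G(x_{k+1})\|\le\|g\|+\eta_k/\lambda\le3a.$$

The second component now gives $t^2\le5a$, that is, $t\le\beta/8$. By (16), $|\varrho|\le\beta t^2/8$. Taking the inner product with $g/\|g\|$ and using (17), we obtain

$$\|G(x_{k+1})\|\ge\|g\|-\|h\|+\beta t^2/8.$$

Thus $\beta t^2/8\le4a\phi'(z_k)t/b+\eta_k/\lambda$. Also, $w_{k+1}-w_k=h_2+2z_kt$. So there is $C\ge1$, independent of $\phi$ and $\lambda$, such that

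$$0<z_k-z_{k+1}\le C\phi'(z_k)+C\sqrt{\eta_k/\lambda},\qquad|w_{k+1}-w_k|\le C(z_k-z_{k+1}). \tag{18}$$

We now choose $\phi$ and $\lambda$. Let $r_0=r/(2C)$ and $\Delta_k=c(\sqrt{\eta_k}+2^{-k})$, with $c>0$ so small that $\sum\Delta_k<r_0$. Put $\bar z_k=\sum_{j\ge k}\Delta_j$. We require

$$C\phi'(\bar z_k)\le\Delta_k/3,\qquad C\sqrt{\eta_k/\lambda}\le\Delta_k/3\qquad\text{for all } k. \tag{19}$$

The second inequality holds for large $\lambda$. For the first, let $\phi(0)=0$ and

$$\phi'(z)=\sum_{j\ge0}a_j\chi(z^2/\bar z_j^2),\qquad a_j>0.$$

Then $\phi'(\bar z_k)\le\sum_{j>k}a_j$. If the $a_j$ decrease fast enough, $\phi$ is a $C^\infty$ bijection that satisfies (16) and (19).

Let $U=(\bar z_0,r_0)\times(-r/2,r/2)$. By (16), $z-C\phi'(z)$ is increasing on $[0,r_0]$. If $x_k\in Q$ and $\bar z_k\le z_k<r_0$, then (18) and (19) give

$$z_{k+1}\ge\bar z_k-2\Delta_k/3=\bar z_{k+1}+\Delta_k/3. \tag{20}$$

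By induction, a run that starts in $U$ satisfies $\bar z_k\le z_k<r_0$ and $|w_k|\le|w_0|+Cr_0<r$ for all $k$. By (18), it converges to a point of $Q$. There, $\partial\|G\|^2/\partial w=2G_2>0$. This proves the first assertion.

For the second, take instead $\Delta_k=c(k+1)^{-p/2}$, so that $\bar z_k\le cC_p(k+1)^{1-p/2}$ for a constant $C_p$. Let $\phi(z)=z^q/q^2$, where $q\ge3$ is odd and $(q-1)(p/2-1)\ge p/2$. Then (16) holds, and (19) holds if $c$ is small and then $\lambda$ is large.

For the third, replace $\phi(z)$ by $\phi(z)+\epsilon z$, with $0<\epsilon\le1$. This preserves (16) and gives diffeomorphisms with common $R$ and $L$, and with $\mu=\lambda$. Because of the margin in (20), the induction continues as long as $C\epsilon\le\Delta_k/3$. So, for any $N$, a sufficiently small $\epsilon$ gives $\|F_k\|\ge\lambda a\beta/2$ for all $k\le N$. $\square$

Corollary 1 and Theorem 4 together give the equivalence stated in the abstract.

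The two examples below use the freedom in Step 2. Every sufficiently small $\alpha>0$ is a product of numbers in $[\tau_{min},\tau_{max}]$. Such an $\alpha$ is a possible outcome of the backtracking if it passes (5) and all values in $[\alpha/\tau_{max},1]$ fail. In both examples $J(x_k)$ is diagonal and $F_k$ lies on the first axis, so rule (a) returns the Newton direction.

**Example 1.** *For $\gamma=0$, the assumption $s_k\to0$ cannot be omitted from Corollary 1.*

Let $F(z,w)=(f(z),w)$, where $f(z)=\lambda\int_0^z(1-u^2)^2du$. Put $\bar z=2/\tau_{max}-1$, fix $0<\epsilon<\bar z-1$, and take $\lambda$ so large that $f(\bar z)>f(1+\epsilon)+\eta$. Consider the points $x_k=(z_k,0)$, where

$$z_k=(-1)^k(1+\epsilon_k),\qquad\epsilon\ge\epsilon_k\downarrow0.$$

The Newton direction leads from $x_k$ to $x_{k+1}$ with $\alpha_k=O(\epsilon_k^2)$, and $\|F_{k+1}\|\le\|F_k\|$. So (5) holds if the $\epsilon_k$ are small enough. Every earlier trial point has $|z|\ge\bar z$ and is rejected. This is therefore a run of Algorithm 1, and its limit points $(\pm1,0)$ are not solutions.

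**Example 2.** *For $\gamma>0$ and any tolerances satisfying (3), Corollary 1 can fail for a $C^\infty$ bijection with a single singular point, of corank two.*

Fix $\tau_{max}<c'<c''<1$. Starting from $z_0=1$, define

$$z_{k+1}=z_k-\operatorname{sgn}(z_k)t_k,\qquad c'\sqrt{\eta_k/\gamma}\le t_k\le c''\sqrt{\eta_k/\gamma},$$

choosing $t_k$ so that the numbers $|z_k|$ are positive and distinct. Since $t_k\to0$ and $\sum t_k=\infty$, we have $z_k\to0$. So there is a smooth function $\psi$ on $(0,\infty)$, constant for large arguments, that equals $0$ near $|z_k|$ if $z_k>0$ and equals $\pi$ near $|z_k|$ if $z_k<0$. Identify $\mathbb R^2$ with $\mathbb C$ and let

$$F(z)=1+h(|z|)e^{i\psi(|z|)}z,\qquad h(r)=\sum_{j\ge0}a_j\chi(4^jr^2),\qquad a_j>0.$$

Each term of the resulting series for $F-1$ is smooth, vanishes near $0$ and is linear near infinity. In particular, its derivative vanishes at all but finitely many $z_k$. Given $\epsilon>0$, we can therefore choose the $a_j$ so that $F\in C^\infty$, $J$ has Lipschitz constant $\epsilon$ and $\|J(z_k)\|\le\epsilon t_k$ for all $k$.

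The map $F$ sends the circle $|z|=r$ bijectively onto the circle with center $1$ and radius $rh(r)$. So it is a bijection, and $\det J=h\cdot(rh)'>0$ for $z\ne0$. The value $F(z_k)$ is real and greater than $1$, and

$$J(z_k)=\operatorname{sgn}(z_k)\operatorname{diag}\big((rh)',h\big)\big|_{r=|z_k|}.$$

Thus the Newton direction at $z_k$ points towards $z_{k+1}$.

A trial step of length $t\ge t_k$ changes $F$ by at most $2\epsilon t^2$, and it has $\alpha\le\alpha|F(z_k)|\le\epsilon t^2$. It passes (5) if $(\gamma+3\epsilon)t^2\le\eta_k$ and fails if $(\gamma-2\epsilon)t^2>\eta_k$. For small $\epsilon$, the length $t_k$ is accepted and all lengths $t\ge t_k/\tau_{max}$ are rejected. So $\{z_k\}$ is a run of Algorithm 1. It converges to $0$, where $F(0)=1$.

## 5 Conclusions

Summable tolerances were introduced to accommodate directions that may not be descent directions. We have shown that they matter even when the Jacobian is exact, and that they fall into two classes. Under the hypotheses of Theorem 2, sequences satisfying (3) carry the iterates through singularities of corank one. Every other sequence fails on some system of the same kind, as does the monotone line search.

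This gives a reason to choose $\eta_k$ proportional to $(k+1)^{-p}$ with $1<p\le2$, rather than a geometric sequence. The exponent $p=2$, used in a related line search by La Cruz, Martínez and Raydan [9], is the largest one that satisfies (3).

The iteration bound in Theorem 2 is far too large to predict running times. Its interest is that the second smallest singular value of $J$ replaces the smallest one, which by Theorem 4 is impossible without (3).

Two questions remain open. Example 2 uses a special initial point and special backtracking factors, so convergence from almost every initial point may still hold for some classes of higher corank. Also, Lemma 3 covers solvers based on the normal equations, and we have no analogue for GMRES.
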